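\documentclass[11pt]{article}

\usepackage[margin=1.3in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Ep}[1]{\E[#1]}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}

\allowdisplaybreaks

\title{Poisson and Compound Poisson Bounds for Passage\\ Times on Every Graph with Independent Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
   We show that on every graph with independent edge weights in $[0,1]$, the length $T$ of the shortest path between two vertices is sub-Poissonian:
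   $\Ep{\exp(tT)}\le\exp(\mu(e^t-1))$ for all real $t$, where $\mu=\Ep{T}$.
   This is sharp, and gives $\Var T\le\mu$ and $\Ep{(T/\mu)^k}\le\exp(k^2/(2\mu))$.
   The same holds for the completion time of any AND/OR network with such weights.
   For shortest paths with i.i.d.\ weights $w\ge0$ of finite variance, we prove $\Var T\le 2\mu\Ep{w^2}/\Ep{w}$, and bound each moment of order $k\ge2$ by that of the compound Poisson variable with mean $\mu$ and jumps $2w$.
   None of the bounds involves the degrees or the number of edges on a shortest path, and all of them allow weights that are zero with any probability.
\end{abstract}

\section{Introduction}

Suppose a message is sent through a network, and each link delays it by an independent random amount between $0$ and $1$.
The message arrives by the fastest route.
How far from its mean $\mu$ can the arrival time $T$ be?
This is the basic concentration problem of first-passage percolation.

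When the network is a line, $T$ is a sum of independent variables and the answer is classical.
The sum is \emph{sub-Poissonian}, meaning that
\begin{equation}\label{eq:subpoisson}
   \Ep{\exp(tT)}\le\exp(\mu(e^t-1)).
\end{equation}
The Chernoff bounds follow, and \citet{ahle} deduced that $\Ep{T^k}=(1+o(1))\mu^k$ whenever $1\le k=o(\sqrt\mu)$.
What makes these bounds so useful is that the number of terms does not appear in them.
For other networks, the standard bounds depend on the number of edges on the fastest route.
If the delays can be zero or tiny, that number may be far larger than $\mu$.

We prove that \eqref{eq:subpoisson} holds for every network.
It even holds when some nodes must wait for several inputs, so that $T$ is built from minima, maxima and sums.
For shortest paths we can also drop the bound on the delays.
If they are i.i.d.\ copies of $w\ge0$, then for $k\ge2$,
\begin{equation}\label{eq:rosenthal}
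   \Ep{|T-\mu|^k}^{1/k}\le C\Big(\sqrt{kn\Ep{w^2}}+k\big(n\Ep{w^k}\big)^{1/k}\Big),
   \qquad n=\frac{\mu}{\Ep{w}},
\end{equation}
where $C$ is universal.
This is Rosenthal's inequality for a line of $n$ edges, which is the line with the same mean as $T$.

\subsection{Related work}

The usual way to control a passage time is to resample one edge at a time.
For i.i.d.\ weights, the Efron--Stein inequality gives $\Var T\le\Ep{w^2}\Ep{|\gamma|}$, where $|\gamma|$ is the number of edges on a shortest path.
On $\mathbb Z^d$, with $\Pr[w=0]$ below the percolation threshold, $\Ep{|\gamma|}$ is of order $\mu$.
This underlies the linear variance bound of \citet{kesten} and the tail bounds of \citet{talagrand}.
In that regime a logarithmic factor can be gained under further conditions on the weights \citep{bks,dhs}, and a power in rotationally invariant continuum models \citep{armstrongbourabee}.
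We do not improve these results, and the line shows that no such gain is possible for all graphs.
Outside that regime, resampling can lose an arbitrary factor.
Join two vertices by $2^\ell$ disjoint paths of $\ell$ edges, and let the weights be fair bits.
Then $\mu\to1/e$, while the Efron--Stein sum is at least $\ell/(2e)$.

The entropy method proves \eqref{eq:subpoisson} for self-bounding functions \citep{blm}.
These include the \emph{longest} path with weights in $[0,1]$, so that case of our \Cref{thm:main} is known.
Shortest paths are not self-bounding.
For such a function the Efron--Stein sum is at most the mean, which fails in the example above.

The closest earlier result is due to \citet[Proposition~7]{aldous}.
He proved $\Var T\le\mu$ on every finite graph when the weights are exponential with means at most $1$.
In that case the reached set is a Markov chain, and he observed that the expected remaining time can only decrease along it.
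We borrow the idea of following a decreasing expected time.
For other weights the expected remaining time goes up as well as down, and our proofs consist in controlling how far it rises above a decreasing baseline.
For exponential weights his constant is better than ours.

Lastly, revealing the weights along a growing front is an established device; see \citet{kestenzhang} and \citet{acs}.
The first of these papers treats planar lattices at the percolation threshold, where $|\gamma|$ is much larger than $\mu$.
There the mean and variance are now well understood \citep{dlw,yao}, by arguments that rely on planarity.

\section{Bounds}\label{sec:bounds}

We use the language of scheduling with AND/OR constraints \citep{mss}.
A \emph{network} has a finite set $\cE$ of tasks and a terminal $*\notin\cE$.
Each $e\in\cE\cup\{*\}$ has a family $\cP_e$ of subsets of $\cE$, and may start once all the tasks in one of these subsets have finished.
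Task $e$ then takes time $w_e\ge0$, its \emph{weight}.

Formally, a \emph{plan} chooses $P(e)\in\cP_e$ for each $e$, so that the arcs $f\to e$ with $f\in P(e)$ form no cycle.
We always assume that a plan exists.
A plan determines finishing times by
\[
   \tau_e=w_e+\max_{f\in P(e)}\tau_f,
   \qquad\text{where } w_*=0\text{ and }\max\emptyset=0.
\]
The \emph{completion time} $T$ is the minimum of $\tau_*$ over all plans.

In an \emph{OR network}, all the sets in the families $\cP_e$ have at most one element.
A \emph{route} is then a sequence of distinct tasks $e_1,\dots,e_m$, followed by $e_{m+1}=*$, with $\emptyset\in\cP_{e_1}$ and $\{e_i\}\in\cP_{e_{i+1}}$.
Tracing a plan backwards from $*$ gives a route, and overwriting any plan along a route gives a plan.
So $T$ is the least total weight of a route.
Shortest paths in directed or undirected graphs are of this form, as we spell out in \Cref{sec:examples}.

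\begin{theorem}\label{thm:main}
   Let $T$ be the completion time of a network with independent weights in $[0,1]$, and let $\mu=\Ep{T}$.
   Then for all real $t$,
   \[
      \Ep{\exp(tT)}\le\exp(\mu(e^t-1)).
   \]
\end{theorem}

Both Poisson Chernoff bounds therefore apply to $T$.
We record three other consequences.

\begin{corollary}\label{cor:main}
   In the setting of \Cref{thm:main}, $\Var T\le\mu$ and $\Pr[T=0]\le e^{-\mu}$.
   If $\mu>0$, then for all $k>0$,
   \[
      \Ep{(T/\mu)^k}\le\left(\frac{k/\mu}{\log(1+k/\mu)}\right)^k\le\exp\!\left(\frac{k^2}{2\mu}\right).
   \]
\end{corollary}
\begin{proof}
   The first two claims follow by expanding to second order at $t=0$ and by letting $t\to-\infty$.
   \citet[Corollary~1]{ahle} proves the moment bound for every non-negative variable of mean $\mu$ that satisfies \eqref{eq:subpoisson} for $t>0$.
\end{proof}

With Bernoulli weights, the comparison extends from exponentials to all convex functions.
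We write $N_\mu$ for a Poisson variable of mean $\mu$.

\begin{theorem}\label{thm:bernoulli}
   If the weights in \Cref{thm:main} take values in $\{0,1\}$, then $\Ep{\psi(T)}\le\Ep{\psi(N_\mu)}$ for every convex $\psi\colon[0,\infty)\to\mathbb R$.
   In particular, for integers $k\ge1$, the moment $\Ep{T^k}$ is at most the Bell polynomial $\sum_i{k\brace i}\mu^i$.
\end{theorem}

We show in \Cref{sec:lower} that the convex comparison fails for general weights in $[0,1]$.

Next we allow unbounded weights.
For $w\ge0$ with finite mean, let $\hat w$ be its size-biased version, defined by $\Ep{f(\hat w)}=\Ep{wf(w)}/\Ep{w}$.
Thus $\Ep{\hat w}=\Ep{w^2}/\Ep{w}$.
If $\Ep{w}=0$ we put $\hat w=0$.

\begin{theorem}\label{thm:general}
   Let $T$ be the completion time of an OR network with independent non-negative weights of finite variance.
   Let $\mu=\Ep{T}$ and $\rho=\max_e\Ep{\hat w_e}$.
   \begin{enumerate}[label=\textup{(\roman*)}]
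      \item $\Var T\le2\rho\mu$.
      \item $\log\Ep{\exp(tT)}\le\mu\max_e\big(t\Ep{\exp(t\hat w_e)}\big)$ for every real $t$ at which the maximum is finite.
      \item Let $w\ge0$ have $0<\Ep{w^2}<\infty$, and suppose that $\hat w$ stochastically dominates every $\hat w_e$.
      Let $Z$ be the sum of a Poisson number of independent copies of $2w$, where that number is independent of the copies and has mean $\mu/(2\Ep{w})$.
      Then
      \[
         \Ep{\psi(T)}\le\Ep{\psi(Z)}
      \]
      for every $\psi\in C^1[0,\infty)$ whose derivative is convex and non-decreasing.
   \end{enumerate}
\end{theorem}

For i.i.d.\ weights one takes $w$ in (iii) to have their common law.
The test functions are those generated by $(x-c)_+^2$, as in the comparison inequalities of \citet{bentkus}.
They include $x^k$ for all real $k\ge2$.

\begin{corollary}\label{cor:general}
   Let the weights in \Cref{thm:general} be i.i.d.\ copies of $w$, and let $\mu>0$.
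   Then for all $y,k>0$,
   \[
      \Pr[T\le\mu-y]\le\exp\!\left(-\frac{y^2}{4\rho\mu}\right),
      \qquad
      \Ep{(T/\mu)^k}\le\exp\!\big(k\Ep{e^{k\hat w/\mu}-1}\big),
   \]
   and Rosenthal's inequality \eqref{eq:rosenthal} holds for all $k\ge2$.
\end{corollary}
\begin{proof}
   For $t<0$ we have $t\Ep{e^{t\hat w}}\le t+\rho t^2$, so (ii) and Markov's inequality give the tail bound.
   For the raw moments we combine (ii) with $x^k\le e^{tx}(k/(et))^k$, as in \citet{ahle}, and take $t=k/\mu$.

   The tail bound gives $\Ep{(\mu-T)_+^k}^{1/k}=O(\sqrt{k\rho\mu})$, and $\rho\mu=n\Ep{w^2}$.
   By (iii), $\Ep{(T-\mu)_+^k}\le\Ep{|Z-\mu|^k}$.
   Now $Z$ is the limit in law, as $m\to\infty$, of a sum of $m$ independent terms, each of which is a copy of $2w$ with probability $n/(2m)$ and zero otherwise.
   For independent centred $X_i$ and $k\ge2$, \citet[Theorem~4.1]{pinelis} gives
   \[
      \E\Big[\Big|\sum_iX_i\Big|^k\Big]^{1/k}
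      \le C'\sqrt k\,\Big(\sum_i\Ep{X_i^2}\Big)^{1/2}+C'k\Big(\sum_i\Ep{|X_i|^k}\Big)^{1/k}
   \]
   with $C'$ universal.
   Apply this to the $m$ centred terms and use Fatou's lemma.
\end{proof}

\subsection{The proofs}

All three theorems are proved by running the network, as in Dijkstra's algorithm, and revealing each weight when its task starts.

A \emph{state} consists of a set $S\subseteq\cE$ of started tasks and a deterministic vector $d\in[0,\infty)^S$ of remaining times.
Let $T_S(d)$ be the completion time after we replace $\cP_f$ by $\{\emptyset\}$ and $w_f$ by $d_f$ for every $f\in S$.
It is a non-decreasing function of $d$ and of the random weights outside $S$.
For $S=\emptyset$ it equals $T$.
We write $S_0=\{f\in S:d_f=0\}$ for the finished tasks, $S+e$ for $S\cup\{e\}$, and $(d-a)_+$ for the vector with entries $\max(d_f-a,0)$.

\begin{lemma}\label{lem:steps}
   Every state is of at least one of the following kinds.
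   The identities hold for all values of the weights.
   \begin{description}
      \item[Stop.] $T_S(d)=0$.
      \item[Start.] There is a task $e\notin S$ with $T_S(d')=T_{S+e}(d',w_e)$ for all $0\le d'\le d$.
      \item[Wait.] The vector $d$ has a smallest positive entry $\delta$, and $T_S(d)=a+T_S((d-a)_+)$ for $0\le a\le\delta$.
   \end{description}
\end{lemma}
\begin{proof}
   If $\cP_*$ contains a subset of $S_0$, we may choose it in any plan, and so $T_S(d)=0$.

   Suppose that $\cP_e$ contains a set $P\subseteq S_0$ for some task $e\notin S$.
   Choosing $P(e)=P$ in a plan creates no cycle, because no arcs enter $S$.
   It lets $e$ start at time $0$, just as if $\cP_e$ were $\{\emptyset\}$, and no other choice is better.
   The tasks in $P$ are still finished when $d$ is lowered to $d'$, so this is a start state.

   Otherwise, fix a plan.
   For every $e\notin S$, including the terminal, $P(e)$ has an element outside $S_0$.
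   Taking the first such $e$ in a topological order shows that $S\ne S_0$, so $\delta$ exists.
   Replace $d$ by $(d-a)_+$ with $a\le\delta$.
   The finishing times in $S_0$ stay at $0$, and those in $S\setminus S_0$ drop by $a$.
   By induction along the topological order, all other finishing times drop by exactly $a$ as well.
   Now minimise over plans.
\end{proof}

A start leads to the states $(S+e,(d,y))$, where $y$ is a value of $w_e$, and a wait leads to $(S,(d-\delta)_+)$.
Both steps decrease $2|\cE\setminus S|+|S\setminus S_0|$, and our inductions are on this number.

The \emph{baseline} of a state is
\[
   h=\Ep{T_S(0)},
\]
the expected time left if all started tasks were to finish at once.
Initially $h=\mu$.
Waiting does not change it.
A start lowers it to $h'=\Ep{T_{S+e}(0)}\le h$, and the important point is that $h'$ does not depend on the weight revealed.

The expected remaining time exceeds the baseline by at most $1$ when the weights lie in $[0,1]$.
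To get the sharp bound we must also know how this excess is spread over the next unit of time.
For $a\ge0$ let
\[
   F(a)=\Ep{T_S((d-a)_+)}-h\ge0 .
\]
The next lemma carries the proof of \Cref{thm:main}.

\begin{lemma}\label{lem:profile}
   Suppose the weights are independent and take finitely many values, all in $[0,1]$.
   Fix $t\in\mathbb R$ and put $c=e^t-1$.
   For every state with $d\in[0,1]^S$ there is a measurable $\pi\colon[0,\infty)\to[0,1]$ such that
   \begin{gather}
      \int_a^\infty\pi\le F(a)\quad\text{for all $a\ge0$, with equality at $a=0$,}\label{eq:profile}\\
      \log\Ep{\exp(tT_S(d))}\le ch+\int_0^\infty\log(1+c\pi).\label{eq:potential}
   \end{gather}
\end{lemma}
\begin{proof}
   Since $F(1)=0$, any $\pi$ satisfying \eqref{eq:profile} vanishes almost everywhere beyond $1$.
   In a stop state $h=0$ and $F=0$, and we take $\pi=0$.

   In a wait state, let $\pi'$ and $F'$ belong to $(S,(d-\delta)_+)$.
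   Put $\pi(a)=1$ for $a<\delta$ and $\pi(a)=\pi'(a-\delta)$ for $a\ge\delta$.
   We have $F(a)=\delta-a+F'(0)$ in the first range and $F(a)=F'(a-\delta)$ in the second, which gives \eqref{eq:profile}.
   Both sides of \eqref{eq:potential} change by $t\delta=\delta\log(1+c)$.

   In a start state, let $\pi_y$ and $F_y$ belong to $(S+e,(d,y))$.
   Put $\bar\pi=\Ep{\pi_{w_e}}$ and $\eta=h-h'\ge0$.
   By monotonicity,
   \[
      T_{S+e}\big((d-a)_+,(w_e-a)_+\big)\le T_{S+e}\big((d-a)_+,w_e\big)=T_S((d-a)_+),
   \]
   with equality at $a=0$.
   Taking expectations gives
   \begin{equation}\label{eq:average}
      \int_a^\infty\bar\pi\le\Ep{F_{w_e}(a)}\le F(a)+\eta,
      \qquad\text{with equalities at }a=0.
   \end{equation}
   The total mass of $\bar\pi$ is therefore at least $\eta$, and we can pick $b\in[0,1]$ with $\int_b^\infty\bar\pi=\eta$.
   Let $\pi$ equal $\bar\pi$ on $[0,b)$ and $0$ afterwards.
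   Then \eqref{eq:profile} follows from \eqref{eq:average} when $a\le b$, and from $F\ge0$ when $a>b$.

   It remains to check \eqref{eq:potential}.
   As $c>-1$, the functions $1+c\pi_y$ are positive.
   The AM--GM inequality on the unit interval gives
   \[
      \exp\left(\int_0^1\log\frac{1+c\pi_y}{1+c\bar\pi}\right)\le\int_0^1\frac{1+c\pi_y}{1+c\bar\pi},
   \]
   and at $y=w_e$ the right-hand side has expectation $1$.
   Conditioning on $w_e$ and using the induction hypothesis, we obtain
   \begin{align*}
      \log\Ep{\exp(tT_S(d))}
      &\le ch'+\log\E\left[\exp\left(\int_0^1\log(1+c\pi_{w_e})\right)\right]\\
      &\le ch'+\int_0^1\log(1+c\bar\pi)\\
      &\le ch'+c\eta+\int_0^b\log(1+c\bar\pi).
   \end{align*}
   The last line uses $\log(1+z)\le z$ on $[b,1]$.
   Since $h'+\eta=h$, this is \eqref{eq:potential}.
\end{proof}

\begin{proof}[Proof of \Cref{thm:main}]
   Rounding the weights down to multiples of $1/m$ changes $T$ by at most $|\cE|/m$, so we may assume that they take finitely many values.
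   Apply \Cref{lem:profile} with $S=\emptyset$.
   Here $h=\mu$ and $F=0$, so $\pi$ vanishes almost everywhere and \eqref{eq:potential} is the claim.
\end{proof}

For Bernoulli weights, the single number $F(0)$ can replace the function $\pi$.

\begin{proof}[Proof of \Cref{thm:bernoulli}]
   Let $\xi_u$ denote a Bernoulli variable of mean $u$, and take all Bernoulli and Poisson variables below to be independent.
   We show that in every state with $d\in\{0,1\}^S$, the number $u=F(0)$ is at most $1$, and
   \[
      \Ep{\psi(T_S(d))}\le\Ep{\psi(N_h+\xi_u)}\quad\text{for all convex }\psi .
   \]
   The theorem is the case $S=\emptyset$, and stop states are trivial.
   In a wait state, $T_S(d)=1+T_S(0)$ and $u=1$, so we apply the hypothesis for $(S,0)$ to $\psi(1+\cdot)$.

   In a start state, let $\eta=h-h'$.
   The values of $u$ in the next states have mean $u+\eta$, which is thus at most $1$.
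   Averaging the hypothesis over $w_e$ gives the bound $\Ep{\psi(N_{h'}+\xi_{u+\eta})}$.
   For integers $i,j\ge0$, convexity gives
   \[
      \psi(i+j)\ge\psi(i)+j\big(\psi(i+1)-\psi(i)\big),
   \]
   with equality for $j\in\{0,1\}$.
   So the bound can only grow if we replace $\xi_{u+\eta}$ by $N_\eta+\xi_u$, which has the same mean.
   Finally, $N_{h'}+N_\eta$ has the law of $N_h$.
\end{proof}

Unbounded weights give no unit interval to average over.
We use a property of OR networks instead: whenever a starting task matters to $T_S(0)$, the whole excess over $T_{S+e}(0)$ is at most the weight of that task.

\begin{lemma}\label{lem:or}
   Consider an OR network with independent weights of finite mean.
   Let $g(x,h)$ be continuously differentiable on $[0,\infty)^2$, with partial derivatives $g_1$ and $g_2$.
   Suppose that $g_1$ is non-decreasing in $x$, that $g_2$ is non-decreasing in both variables, and that
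   \begin{equation}\label{eq:super}
      \Ep{g_1(x+\hat w_e,h)}\le g_2(x,h)\quad\text{for all $e$ and all $x,h\ge0$.}
   \end{equation}
   Then $\Ep{g(T,0)}\le g(0,\mu)$.
\end{lemma}
\begin{proof}
   Let $U=T_S(d)-T_S(0)$.
   A started task can only be the first task of a route, so $U$ lies between $0$ and the largest entry of $d$.
   We prove that in every state,
   \begin{equation}\label{eq:claim}
      \Ep{g(x+T_S(d),0)}\le\Ep{g(x+U,h)}\quad\text{for all }x\ge0 .
   \end{equation}
   The expectations are well defined because $g$ is convex in $x$.
   The lemma is the case $S=\emptyset$, $x=0$.
   In a stop state both sides are equal.
   In a wait state, \eqref{eq:claim} is the hypothesis for the next state at $x+\delta$.

   In a start state, put $V=T_S(0)-T_{S+e}(0)\ge0$, so that $\Ep{V}=h-h'$.
   Averaging the hypothesis over $w_e$ gives
   \begin{equation}\label{eq:or1}
      \Ep{g(x+T_S(d),0)}\le\Ep{g(x+U+V,h')}.
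   \end{equation}
   Once $e$ has started, every route either avoids $e$, or begins with $e$ and avoids $S$.
   Hence
   \[
      T_{S+e}(d,y)=\min\{y+L,\,M(d)\},
   \]
   where $L$ and $M(d)$ are functions of the weights outside $S+e$, and $L$ does not depend on $d$.
   One of the two may be infinite.
   It follows that $V=\min(w_e,D)$, where $D=(M(0)-L)_+$ is independent of $w_e$.
   Moreover, if $V>0$ then $T_{S+e}(0)=L$, and so $U+V=T_S(d)-L\le w_e$.
   Writing $G(y)=g_1(x+y,h')$, we get from convexity that
   \begin{equation}\label{eq:or2}
      g(x+U+V,h')\le g(x+U,h')+V\,G(w_e).
   \end{equation}

   Let $r(y)=\Ep{\min(1,D/y)}$ for $y>0$.
   Since $r$ is non-increasing and $G$ is non-decreasing, Chebyshev's correlation inequality gives
   \begin{align*}
      \Ep{V\,G(w_e)}
      &=\Ep{w_e}\Ep{r(\hat w_e)G(\hat w_e)}\\
      &\le\Ep{w_e}\Ep{r(\hat w_e)}\Ep{G(\hat w_e)}
      =\Ep{V}\Ep{G(\hat w_e)}.
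   \end{align*}
   (If $\Ep{w_e}=0$, both ends vanish.)
   By \eqref{eq:super} and the monotonicity of $g_2$,
   \begin{equation}\label{eq:or3}
      \Ep{V\,G(w_e)}\le(h-h')\,g_2(x,h')\le\Ep{g(x+U,h)-g(x+U,h')}.
   \end{equation}
   Together, \eqref{eq:or1}, \eqref{eq:or2} and \eqref{eq:or3} prove \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of \Cref{thm:general}]
   For (i), apply \Cref{lem:or} to $g(x,h)=(x+h)^2+2\rho h$.
   Condition \eqref{eq:super} reads $\Ep{\hat w_e}\le\rho$, and the conclusion is $\Ep{T^2}\le\mu^2+2\rho\mu$.

   For (ii), take $g(x,h)=\exp(tx+\kappa h)$ with $\kappa=\max_e\big(t\Ep{\exp(t\hat w_e)}\big)$.
   This choice of $\kappa$ gives \eqref{eq:super}.
   The monotonicity conditions hold because $\kappa$ has the same sign as $t$.

   For (iii), every admissible $\psi$ is an affine function plus an integral of the functions $(x-c)_+^2$, $c\ge0$, against a positive measure.
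   As $\Ep{Z}=\mu$, it is enough to treat $\psi(x)=(x-c)_+^2$.
   Let $(Z_h)_{h\ge0}$ be the compound Poisson process with jumps $2w$ and rate $1/(2\Ep{w})$, so that $Z_\mu$ has the law of $Z$.
   Take $g(x,h)=\Ep{\psi(x+Z_h)}$.
   Conditioning on the number of jumps writes $g$ as a series, which may be differentiated term by term since $\Ep{w^2}<\infty$.
   With $w$ independent of the process, this gives
   \[
      g_1(x,h)=\Ep{\psi'(x+Z_h)},
      \qquad
      g_2(x,h)=\frac{\Ep{\psi(x+Z_h+2w)-\psi(x+Z_h)}}{2\Ep{w}} .
   \]
   Both are non-decreasing in $x$ and $h$, because $\psi$ is convex and $Z_h$ is non-decreasing.
   Since $\psi'$ is convex, $\psi(z+2w)-\psi(z)\ge2w\,\psi'(z+w)$.
   Therefore
   \[
      g_2(x,h)\ge\Ep{g_1(x+\hat w,h)}\ge\Ep{g_1(x+\hat w_e,h)},
   \]
   and \Cref{lem:or} applies.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

On a line of $m$ edges with Bernoulli weights of mean $\mu/m$, the passage time is Binomial and converges to $N_\mu$.
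So \Cref{thm:main,thm:bernoulli} are sharp for every $\mu$.
The variance bound is also nearly attained on a lattice.
For fair Bernoulli weights on the sites of the triangular lattice, \citet[Theorem~1.1]{yao} finds the asymptotic mean and variance of the passage time to a distant half-plane.
His constants give $\Var T/\mu\to\frac43-\frac{\sqrt3}{\pi}\approx0.78$, where we prove a bound of $1$.

For sums of independent variables in $[0,1]$, comparison with $N_\mu$ holds for all convex functions.
This is false for shortest paths, which is why \Cref{thm:main} is stated for the moment-generating function.
Take the directed graph with arcs $oa$, $ob$, $ab$, $az$, $bz$, of weights $\xi$, $\frac1{10}$, $0$, $\frac1{10}$, $\xi'$ respectively, where $\xi$ and $\xi'$ are independent Bernoulli variables of mean $\frac1{10}$.
The passage time from $o$ to $z$ is
\[
   T=\min\{\xi+\xi',\ \xi+\tfrac1{10},\ \xi'+\tfrac1{10}\}.
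\]
It takes the values $0$, $0.1$ and $1.1$ with probabilities $0.81$, $0.18$ and $0.01$.
Thus $\mu=0.029$, and
\[
   \Ep{(T-1)_+}=0.001>\mu^2/2\ge\Ep{(N_\mu-1)_+}.
\]

\Cref{thm:general} is optimal up to its factor $2$.
On a line of $m$ edges, let each weight be a copy of $w$ with probability $\mu/(m\Ep{w})$, and zero otherwise.
Every $\hat w_e$ then has the law of $\hat w$.
As $m\to\infty$, the passage time converges to the compound Poisson variable with mean $\mu$ and jumps $w$, and its variance tends to $\rho\mu$.
\Cref{thm:main} removes the factor when all weights lie in $\{0,1\}$, but we have not been able to do so in general.

\begin{question}
   Does $\Var T\le\rho\mu$ hold in the setting of \Cref{thm:general}?
\end{question}

\section{Examples of Passage Times}\label{sec:examples}

Let a finite graph, directed or not, have a source $o$ and a reachable target set that does not contain $o$.
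We take the edges reachable from $o$ as tasks.
Put $\emptyset\in\cP_e$ if $e$ leaves $o$, put $\{f\}\in\cP_e$ if $e$ can follow $f$ in a walk, and put $\{f\}\in\cP_*$ if $f$ enters the target.
Every path from $o$ to the target is a route, and every route contains such a path.
So the completion time of this OR network is the first-passage time.
Weights on vertices are handled in the same way.
On a countable graph, the passage time is the decreasing limit of those on finite subgraphs, and our bounds pass to the limit with suprema in place of maxima.

Because the bounds do not depend on the graph, they give a strong law of large numbers without any form of stationarity.

\begin{corollary}\label{cor:slln}
   Give an infinite, connected, locally finite graph independent non-negative edge weights of finite variance with $\rho=\sup_e\Ep{\hat w_e}<\infty$.
   Let $T_n$ be the passage time from $o$ to the set of vertices at graph distance $n$, and let $\mu_n=\Ep{T_n}$.
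   Then either $\lim_nT_n$ has finite mean and variance, or $\mu_n\to\infty$ and $T_n/\mu_n\to1$ almost surely.
\end{corollary}
\begin{proof}
   The sequence $T_n$ is non-decreasing, and $\Var T_n\le2\rho\mu_n$ by \Cref{thm:general}.
   If $\mu_n$ is bounded, monotone convergence gives the first alternative.
   Otherwise, for each $j\ge1$, let $a_j$ and $b_j$ be the first and last $n$ with $j^2\le\mu_n<(j+1)^2$, when there are any.
   At these two indices $\Pr[|T_n/\mu_n-1|>\varepsilon]\le2\rho/(\varepsilon j)^2$.
   By the Borel--Cantelli lemma, $T_n/\mu_n\to1$ almost surely along them.
   For $a_j\le n\le b_j$ we have $T_{a_j}\le T_n\le T_{b_j}$, and $\mu_{b_j}/\mu_{a_j}\to1$.
\end{proof}

This covers i.i.d.\ weights of finite variance on $\mathbb Z^d$ at the percolation threshold, in every dimension.
There the time constant is zero, and the subadditive ergodic theorem only gives $T_n=o(n)$.

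General networks supply further sub-Poissonian variables, when the weights are independent and lie in $[0,1]$.
Let two players move a token through a finite acyclic graph until it reaches a sink, with Min paying Max the weight of each vertex visited.
At Min's vertices, let $\cP_v$ consist of the single out-neighbours.
At Max's vertices and at sinks, let its only member be the set of all out-neighbours.
If the terminal waits for the initial vertex, then $T$ is the value of the game.
Likewise, consider an infection that spreads from some seeds through all of a finite graph, reaching a vertex $v$ a time $w_v$ after it has reached $r$ of its neighbours.
Taking $\cP_v$ to be the family of $r$-sets of neighbours, and $\{\emptyset\}$ at the seeds, shows that the time needed to infect any given set is sub-Poissonian.

\Cref{thm:general}, on the other hand, does not extend beyond OR networks.
Let the terminal wait for $m$ parallel tasks, whose weights have $\Pr[w>x]=x^{-3}$ for $x\ge1$.
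Then $\rho=2$, but $T$ has mean of order $m^{1/3}$ and variance of order $m^{2/3}$.

\end{document}
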